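\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Jeffreys's law without convexity:\\ two chances in three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Jeffreys's law says that two predictors must agree in the long run
  unless a sceptic outperforms the worse of them by an unbounded margin.
  We drop the usual assumption that the game of prediction is convex,
  and let the sceptic randomize against opponents who do not see his moves.
  In every game with real-valued losses,
  with disagreement measured by the losses,
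  he can enforce the law with probability arbitrarily close to $2/3$.
  In no non-convex game with finitely many outcomes and predictions can he exceed $2/3$.
  For $K$ predictors, the best constant valid for all games
  is $1/(1+\frac12+\dots+\frac1K)$.
\end{abstract}

\section{Introduction}

Dawid and Vovk \cite{DV} study Jeffreys's law as a task for a player called Sceptic:
he must predict so well that, unless two Predictors come to agree,
the worse of them is left far behind him.
They distinguish three levels of this requirement
and show that the weakest can be met in every convex game.
This paper asks how much can be saved without convexity.
The usual remedy for non-convexity is randomization.
Here it works only in part, and we find exactly how far it goes.

Section~\ref{sec:statements} defines randomized Jeffreys theorems and states the results.
Sceptic is judged by the losses he actually suffers,
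and his opponents' moves are fixed in advance.

In Section~\ref{sec:positive} we show that, in any game with real-valued losses
and $K$ Predictors,
Sceptic can enforce level~2 with probability arbitrarily close to $1/H_K$,
where $H_K:=1+\frac12+\dots+\frac1K$.
Disagreement is measured by the difference between the Predictors' losses.

The remaining sections show that this cannot be improved.
Section~\ref{sec:tools} contains two lemmas on gambling in finite games.
In Section~\ref{sec:two} we deduce that, for two Predictors and any finite non-convex game,
even level~1 cannot be enforced with probability above $1/H_2=2/3$.
In these games the probability drops to $0$
if we ask for level~3 or let Nature see Sceptic's past moves.
In Section~\ref{sec:many} we show that $1/H_K$ is optimal for every $K$,
in a game with two outcomes and three predictions.

Jeffreys's law for probability forecasts goes back to Blackwell and Dubins \cite{BD}.
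Game-theoretic versions are given in \cite{V-leading,V-merging,V-unique};
like the results of \cite{DV}, they concern convex games and deterministic strategies.
Randomization removes the need for convexity when the goal is sublinear regret,
even against an adaptive opponent (\cite{CL}, Chapter~4).
A Sceptic in a finite game resembles a gambler with a restricted set of stakes,
and deterministic gamblers of this kind are studied in \cite{BST,BP}.
Our Lemma~\ref{lem:climb}(b) is a stochastic counterpart
of the ratio-minimization argument of Bavly and Peretz \cite{BP}.
Lemma~\ref{lem:trials} combines Doob's upcrossing strategy
with the ``fireworks'' method of Kurtz \cite{Kurtz} and Rumyantsev and Shen \cite{RS},
which was applied to computable gamblers in \cite{BDS}.
Critical probabilities of success also occur in inductive inference \cite{Pitt}.
We know of no earlier work on the probability with which Jeffreys's law can be enforced.

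\section{Statements and examples of randomized Jeffreys theorems}
\label{sec:statements}

A \emph{game of prediction} consists of a set $\Omega$ of outcomes,
a set $\Gamma$ of predictions,
and a loss function $\ell:\Omega\times\Gamma\to\bbbr$.
It is \emph{finite} if $\Omega$ and $\Gamma$ are finite.
We use the protocol of \cite{DV}, with $K\ge2$ Predictors.

\medskip
\noindent\textsc{Prediction protocol with $K$ Predictors}

\noindent FOR $n=1,2,\ldots$:\\
\hspace*{1.5em}The Predictors choose $\gamma_n^{[1]},\dots,\gamma_n^{[K]}\in\Gamma$.\\
\hspace*{1.5em}Sceptic chooses $\tilde\gamma_n\in\Gamma$.\\
\hspace*{1.5em}Nature chooses $\omega_n\in\Omega$.\\
END FOR
\medskip

\noindent
Write $L_N^{[i]}$ and $\tilde L_N$ for the total losses of Predictor $i$ and of Sceptic
over the first $N$ steps, and set
\[
  Z_N:=\max_i L_N^{[i]}-\tilde L_N,
  \qquad
  \Delta_N:=\max_{i,j}
  \left|\ell\bigl(\omega_N,\gamma_N^{[i]}\bigr)-\ell\bigl(\omega_N,\gamma_N^{[j]}\bigr)\right|.
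\]
The three levels of Jeffreys's law, in increasing order of strength, are
\begin{gather}
  \max(1/\Delta_N,Z_N)\to\infty,
  \label{eq:1}\\
  \Delta_N\to0 \quad\text{or}\quad Z_N\to\infty,
  \label{eq:2}\\
  \Delta_N\to0 \quad\text{or}\quad L_N^{[i]}-\tilde L_N\to\infty\text{ for some }i,
  \label{eq:3}
\end{gather}
where $1/0:=\infty$.
For $K=2$ these are the levels of \cite{DV},
with the measure of disagreement used there for general convex games.
A game is \emph{convex} if every convex mixture of two functions $\ell(\cdot,\gamma)$
is bounded below by a third.
Section~5 of \cite{DV} shows that for $K=2$
Sceptic can guarantee (\ref{eq:1}) in every convex game.

A \emph{scenario} is an infinite sequence of moves of the Predictors and Nature.
A \emph{randomized strategy} for Sceptic draws a random \emph{seed} before the play
and then follows a deterministic strategy that depends measurably on the seed.
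It \emph{guarantees an event with probability $v$}
if the event has probability at least $v$ in every scenario.
It is a \emph{copying} strategy
if $\tilde\gamma_n$ is always one of $\gamma_n^{[1]},\dots,\gamma_n^{[K]}$.

\begin{proposition}\label{prop:positive}
  For every game, every $K\ge2$, and every $\epsilon>0$,
  Sceptic has a randomized copying strategy that guarantees with probability $1/H_K-\epsilon$
  that either $Z_N\to\infty$
  or all differences $L_N^{[i]}-L_N^{[j]}$ converge to finite limits.
  In particular, it guarantees (\ref{eq:2}) with this probability.
\end{proposition}

For $K=2$ the strategy is a uniform mixture of three strategies.
One succeeds when $L_N^{[1]}-L_N^{[2]}$ tends to $+\infty$ or oscillates,
one when it tends to $-\infty$ or oscillates,
and one when it tends to $+\infty$ or $-\infty$.
The main point of this paper is that no cleverer strategy does better.

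\subsection*{Limits of randomization}

Call a prediction \emph{dominant} if it minimizes the loss for every outcome.
If there is one, Sceptic guarantees (\ref{eq:3}) by always using it:
the differences $L_N^{[i]}-\tilde L_N$ never decrease,
and their sum is at least $\sum_{n\le N}\Delta_n$.
We will see in Section~\ref{sec:tools} that a finite game has a dominant prediction
if and only if it is convex.

\begin{proposition}\label{prop:two}
  Let $K=2$ and let the game be finite and non-convex.
  No randomized strategy guarantees (\ref{eq:1}) with probability greater than $2/3$,
  even if each Predictor repeats a suitable fixed prediction.
\end{proposition}

So in every finite game the supremum of the probabilities that can be guaranteed
is the same at levels 1 and 2, and it is either $1$ or $2/3$.

The basic example is $\Omega=\Gamma=\{0,1\}$ with loss $1$ for a mistake and $0$ otherwise,
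where one Predictor always says $0$ and the other always says $1$.
Sceptic is only asked to guess a sequence of bits
better than the \emph{worse} of the two constant guesses,
by a margin tending to infinity.
However he randomizes, there are sequences on which his chance of failure
is at least $1/3-\epsilon$, for any given $\epsilon>0$.

For copying strategies the bound $2/3$ holds in any game, convex or not,
that has two predictions each of which is strictly better than the other on some outcome.
To see this, restrict the game to these two predictions and two such outcomes.

Proposition~\ref{prop:positive} cannot be extended to level~3 or to an observant Nature.

\begin{proposition}\label{prop:zero}
  Let $K=2$, let the game be finite and non-convex,
  and fix a randomized strategy for Sceptic.
  \begin{itemize}
  \item[(a)] There is a scenario in which (\ref{eq:3}) has probability $0$.
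  \item[(b)] There are constant predictions for the Predictors,
    and a rule choosing $\omega_n$ as a function of $\tilde\gamma_1,\dots,\tilde\gamma_{n-1}$,
    under which (\ref{eq:1}) has probability $0$.
  \end{itemize}
\end{proposition}

The \emph{abstention game} has $\Omega=\{-1,1\}$, $\Gamma=\{-1,0,1\}$,
and $\ell(\omega,\gamma):=|\omega-\gamma|$.

\begin{proposition}\label{prop:many}
  For every $K\ge2$, no randomized strategy in the abstention game
  guarantees (\ref{eq:1}) with probability greater than $1/H_K$.
\end{proposition}

In the scenarios used for Propositions \ref{prop:two}--\ref{prop:many}
the Predictors are never unanimous.
The proofs therefore also apply when $\Delta_N$ is replaced
by the largest distance between their predictions, in any metric on $\Gamma$.

\section{A level 2 Jeffreys theorem for all games}
\label{sec:positive}

Call Predictor $i$ \emph{last} in a scenario
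if, for every $j$, the sequence $L_n^{[j]}-L_n^{[i]}$ has a limit in $[-\infty,\infty)$.
There may be several last Predictors, or none.

\begin{lemma}\label{lem:trials}
  For every $i$ and $\epsilon\in(0,1)$ there is a randomized copying strategy
  under which $\Prob(Z_n\to\infty)\ge1-\epsilon$
  in every scenario in which Predictor $i$ is not last.
\end{lemma}

\begin{proof}
  Set $S_n^j:=L_n^{[j]}-L_n^{[i]}$ and $y_n:=L_n^{[i]}-\tilde L_n$.
  A \emph{type} is a triple $\theta=(j,a,b)$ with $j\ne i$ and rational $a<b$.
  Enumerate the types and give them weights $p_\theta>0$ with sum $\epsilon/3$.

  The \emph{trials} of type $(j,a,b)$ are the following disjoint time intervals $[s,t)$.
  A trial opens at the first time $s$ when $S_s^j\ge b$,
  counting from the close of the previous trial (from $0$ for the first trial).
  It closes at the first later time $t$ when $S_t^j\le a$;
  if there is none, $t:=\infty$.
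  The trial is \emph{bad} if $t=\infty$,
  or if $b<0$ and $S_n^j>b+1$ for some $n\in[s,t)$.
  All these notions depend only on the scenario.

  When a trial of type $\theta$ opens,
  Sceptic \emph{marks} it with probability $p_\theta2^{-m}$,
  where $m$ is the number of earlier bad trials of this type.
  He knows $m$, since those trials have closed.
  Different trials are marked independently.
  If marked trials open at a time when he is not engaged in a trial,
  he takes up the one whose type comes first.
  Having taken up a trial $[s,t)$ of type $(j,a,b)$,
  he copies Predictor $j$ at steps $s+1,\dots,t$.
  At all other steps he copies Predictor $i$.

  The probability that some bad trial is marked
  is at most $\sum_\theta2p_\theta=2\epsilon/3$.
  Suppose that none is.
  Then every trial taken up closes and increases $y$ by at least $b-a$,
  while $y$ is constant between these trials.
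  So $y\ge0$ between them and at their openings.
  For $n$ in such a trial $[s,t)$ we have $y_n=y_s+S_s^j-S_n^j$, whence
  \begin{equation}\label{eq:trial}
    L_n^{[j]}-\tilde L_n=y_s+S_s^j\ge y_s+b,
    \qquad\text{and}\qquad
    y_n\ge y_s-1\ \text{ if }b<0.
  \end{equation}
  Thus $Z_n\ge y_s-1$, whatever the sign of $b$.
  Since Predictor $i$ is not last, there are two cases.

  \begin{description}
  \item[Some $S^j$ has no limit in {$[-\infty,\infty]$}:]
    Choose rationals $a<b$ strictly between $\liminf S_n^j$ and $\limsup S_n^j$
    so that $b\ge0$ or $\limsup S_n^j<b+1$.
    The type $\theta=(j,a,b)$ has infinitely many trials and only finitely many bad ones,
    so its marking probabilities are bounded away from $0$.
    Call one of its trials \emph{free}
    if its opening time lies in no marked trial of another type.
    Each trial is free with probability at least $1-\epsilon/3$,
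    and so infinitely many are free with at least this probability.
    Freeness does not depend on the marks of type $\theta$.
    Hence, almost surely on this event, infinitely many free trials are marked,
    and Sceptic takes up all of these.
    Each adds at least $b-a$ to $y$, and so $Z_n\to\infty$.

  \item[Every $S^j$ has a limit, and some $S^k$ tends to $+\infty$:]
    Between the trials taken up, $Z_n\ge y_n+S_n^k\ge S_n^k$.
    Let $n$ lie in a trial $[s,t)$ of type $(j,a,b)$ that was taken up.
    If $S^j\to+\infty$, we use $Z_n\ge S_s^j$,
    noting that $s\to\infty$ as $n\to\infty$ because all these trials close.
    Otherwise $S^j$ is bounded above by some $c_j\ge1$.
    Then $y_n\ge-c_j$, by (\ref{eq:trial}) if $b<0$
    and by $y_n\ge y_s+b-c_j$ if $b\ge0$.
    So $Z_n\ge S_n^k-c_j$.
    Again $Z_n\to\infty$.
  \end{description}
  The exceptional events have total probability at most $\epsilon$.
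\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
  Let $w$ be the number of last Predictors.
  If $w=K$, all differences $L_n^{[i]}-L_n^{[j]}$ have finite limits,
  so suppose $w<K$.
  Set $g_n^j:=\max_kL_n^{[k]}-L_n^{[j]}$.
  If Predictor $i$ is last, $g^i$ is bounded.
  If $i$ is last and $j$ is not,
  the limit of $L_n^{[j]}-L_n^{[i]}$ cannot be finite,
  since $j$ would then be last too;
  therefore $g_n^j\to\infty$.

  We define strategies $\cS_0,\dots,\cS_{K-1}$.
  The strategy $\cS_0$ chooses $i$ uniformly at random and applies Lemma~\ref{lem:trials}.
  It achieves $Z_n\to\infty$ with probability at least $(1-\epsilon)(K-w)/K$.

  For $m\ge1$, the strategy $\cS_m$ draws $\nu$ uniformly from $\{1,\dots,K-m\}$,
  once and for all.
  After $n$ steps it discards the $m$ Predictors
  with the smallest values of $\lceil\max_{t\le n}g_t^j\rceil$,
  breaking ties by index,
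  and copies the one with the $\nu$th smallest index among the rest.
  If $m\le w$, the discarded set eventually stops changing
  and consists of last Predictors.
  With probability $(K-w)/(K-m)$, Sceptic then copies for ever
  a Predictor $j$ who is not last.
  In this case $Z_n-g_n^j$ is eventually constant, and $Z_n\to\infty$.

  Use $\cS_0$ with probability $1/H_K$
  and $\cS_m$, $m\ge1$, with probability $1/((K-m+1)H_K)$.
  These probabilities sum to $1$, and the probability of success is at least
  \[
    (1-\epsilon)\frac{K-w}{H_K}
    \left(\frac1K+\sum_{m=1}^{w}\frac{1}{(K-m)(K-m+1)}\right)
    =\frac{1-\epsilon}{H_K}.
    \qedhere
  \]
\end{proof}

\section{Gambling in finite games}
\label{sec:tools}

From now on the game is finite and Sceptic's randomized strategy is fixed.
Our scenarios will be random.
Their distributions may depend on his strategy, but they are independent of his seed.
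By Fubini's theorem, an event that he guarantees with probability $v$
still has probability at least $v$.
The \emph{past} consists of the seed, the steps already played,
and any auxiliary random choices already made;
it determines all predictions for a step before the outcome is drawn.

We use standard facts about supermartingales (\cite{Sh}, Chapter~VII),
including two theorems of L\'evy.
For a filtration $(\cG_r)$,
his zero-one law says that $\Prob(U\mid\cG_r)\to\mathbf{1}_U$ a.s.\
for $U\in\sigma(\bigcup_r\cG_r)$.
His form of the Borel--Cantelli lemma says that, almost surely,
events $F_r\in\cG_{r+1}$ occur finitely often
if and only if $\sum_r\Prob(F_r\mid\cG_r)<\infty$.

A \emph{gap} is a triple $(P,\gamma',\gamma'')$ such that
\begin{itemize}
\item $P$ is a strictly positive probability distribution on $\Omega$;
\item $\gamma'$ and $\gamma''$ both minimize the expected loss under $P$;
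\item $\ell(\cdot,\gamma')\ne\ell(\cdot,\gamma'')$,
  and no $\ell(\cdot,\gamma)$ lies on the open segment between these two functions.
\end{itemize}

\begin{lemma}\label{lem:gap}
  A finite game without a dominant prediction has a gap.
\end{lemma}

\begin{proof}
  For each of the finitely many distinct functions $\ell(\cdot,\gamma)$,
  consider the set of strictly positive $P$ under which it is optimal.
  These sets are relatively closed
  and cover the connected set of all strictly positive distributions.
  If they were disjoint, one prediction would be optimal for all such $P$,
  and hence dominant.
  So some $P$ has two distinct optimal functions.
  Take two at the least distance from each other;
  a function between them would be optimal and closer.
\end{proof}

A game with a gap is not convex:
a function $\ell(\cdot,\gamma)$ below the midpoint of the segment
would have to equal that midpoint.
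A game with a dominant prediction is obviously convex.
This proves the equivalence stated in Section~\ref{sec:statements}.

Fix a gap and set
\[
  \xi_\gamma:=\ell(\cdot,\gamma')-\ell(\cdot,\gamma),
  \qquad
  \delta:=\xi_{\gamma''},
  \qquad
  \beta:=\max|\delta|.
\]
Then $\Exp_P\,\xi_\gamma\le0$, $\Exp_P\,\delta=0$,
and $\xi_\gamma\ne c\delta$ for all $\gamma$ and all $c\in(0,1)$.
Let $B$ be the largest difference between two losses on the same outcome.
Sceptic's \emph{capital} is a process $x$ with $x_0>0$
and increments $\xi_{\tilde\gamma_n}(\omega_n)$.
\emph{Ruin} occurs when $x\le0$.
The next two lemmas will also be applied from a stopping time on,
conditionally on the past.

The first says that a small advantage is of little use to a poor gambler.

\begin{lemma}\label{lem:edge}
  There is a constant $C\ge2\beta$, depending only on the game and the gap,
  such that for all $t\ge C$ the following event has probability at most $C(x_0+B)/t$:
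  ruin never occurs, $x_n\to\infty$,
  and at every step the conditional distribution $Q$ of the outcome satisfies
  \begin{equation}\label{eq:edge}
    |Q(\omega)/P(\omega)-1|\le\beta/t\quad\text{for all }\omega.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $2c>0$ be the least value of $\Exp_P\,\xi_\gamma^2$ over $\xi_\gamma\ne0$.
  If $t\ge2\beta$, (\ref{eq:edge}) holds, and $\xi_\gamma\ne0$,
  then $\Exp_Q\,\xi_\gamma\le B\beta/t$ and $\Exp_Q\,\xi_\gamma^2\ge c$.
  Set $\kappa:=3B\beta/(ct)$, so that $\kappa B\le1$ for large $t$.
  Since $e^{-z}\ge1-z+z^2/3$ for $|z|\le1$,
  \[
    \Exp_Q\,e^{-\kappa\xi_\gamma}\ge1-\kappa B\beta/t+\kappa^2c/3=1.
  \]
  Stop the process $1-e^{-\kappa(x_n+B)}$ at ruin,
  or just before the first step that violates (\ref{eq:edge}).
  It is a nonnegative supermartingale that starts below $\kappa(x_0+B)$
  and tends to $1$ on the event in question.
\end{proof}

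A \emph{climb} is the following way of drawing outcomes.
A process $S$ starts from $S_0\ge\beta$ and has increments $\delta(\omega_n)$.
When its current value is $S\ge\beta$, the next outcome has the distribution
\[
  Q(\omega):=P(\omega)\,\frac{S+\delta(\omega)}{S}.
\]
If $S$ falls below $\beta$, we say that the climb \emph{slips};
we then freeze $S$ and draw all further outcomes from $P$.
Notice that $S$ stays positive.
This is Doob's transform of the random walk;
for steps $\pm1$ it is the walk conditioned never to hit $0$.

\begin{lemma}\label{lem:climb}
  In a climb, let $Y_n:=(x_n+B)/S_n$ before ruin or a slip, and $Y_n:=0$ from then on.
  \begin{itemize}
  \item[(a)] The process $1/S_n$ is a supermartingale.
    A slip has probability at most $\beta/S_0$,
    and $S_n\to\infty$ a.s.\ if there is no slip.
  \item[(b)] The limit $Y_\infty$ exists a.s., and $\Prob(Y_\infty>0)\le(x_0+B)/S_0$.
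  \item[(c)] The event $U$ that there is no ruin, no slip, and $x_n\to\infty$
    has probability at most $(x_0+B)/S_0$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (a) The expected next value of $1/S$ is $P(S+\delta>0)/S\le1/S$.
  The maximal inequality gives the bound on a slip.
  Since $Q(\delta>0)\ge P(\delta>0)>0$,
  a climb without a slip makes infinitely many upward steps,
  of sizes bounded away from $0$.
  The convergent process $1/S_n$ must then tend to $0$.

  (b) Before ruin or a slip, the expected next value of $Y$ is at most
  $\Exp_P(x+\xi_\gamma+B)/S\le Y$, where $\gamma$ is Sceptic's move.
  So $Y$ is a nonnegative supermartingale.
  By Markov's inequality it suffices to show that $Y_\infty\notin(0,1)$ a.s.

  First we show that $\sum_nS_n^{-2}=\infty$ a.s.
  The expected next value of $S^2$ is $\Exp_P(S+\delta)^3/S\le S^2+4\beta^2$,
  and so $\Exp S_n^2\le S_0^2+4\beta^2n$.
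  By Fatou's lemma, $\liminf_n n^{-2}\sum_{m=n+1}^{2n}S_m^2<\infty$ a.s.
  By the Cauchy--Schwarz inequality,
  $\sum_{m=n+1}^{2n}S_m^{-2}$ then does not tend to $0$.

  Now consider the event $Y_\infty\in(0,1)$.
  On it $S_n\to\infty$ and $x_n\to\infty$.
  So for large $n$ neither ruin nor a slip is possible at the next step,
  all possible values of $Y_{n+1}$ lie in $(0,1)$, and
  \[
    Y_{n+1}-Y_n=\frac{\xi_\gamma(\omega_{n+1})-Y_n\delta(\omega_{n+1})}{S_{n+1}}.
  \]
  None of the finitely many $\xi_\gamma$ equals $Y_\infty\delta$,
  and $Q$ tends to $P$.
  Hence the conditional second moment of $Y_{n+1}-Y_n$ is eventually at least $c/S_n^2$,
  for some random $c>0$.
  The function $\phi(y):=1-e^{-y}$ is increasing and concave,
  with $\phi''\le-1/e$ on $[0,1]$.
  So $\phi(Y_n)$ is a bounded supermartingale
  whose conditional expected decrements are eventually at least $c/(2eS_n^2)$ on our event.
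  The sum of these decrements is a.s.\ finite, and so the event has probability $0$.

  (c) Suppose that there is no ruin or slip by time $n$ and that $t:=S_n/2\ge C$.
  By (a), $S$ later falls below $t$ with conditional probability at most $1/2$.
  If it does not, (\ref{eq:edge}) holds at all later steps.
  By Lemma~\ref{lem:edge}, the conditional probability of $U$ is at most $1/2+2CY_n$.
  On $U$ this probability tends to $1$ a.s.
  Therefore $Y_\infty>0$ a.s.\ on $U$, and (b) applies.
\end{proof}

\section{Two Predictors}
\label{sec:two}

Fix a gap, and let Predictors 1 and 2 always play $\gamma'$ and $\gamma''$, respectively.
The idea of the proof is as follows.
Nature lets a fair random walk decide which Predictor falls behind,
and then widens the distance between them by a climb.
Sceptic's chance of profiting from this without first losing his whole margin is at most about $1/2$.
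If he keeps taking that risk, Nature defeats him by starting afresh again and again.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
  Suppose Sceptic guarantees (\ref{eq:1}) with probability $v$ against these Predictors.
  Set
  \[
    D_n:=L_n^{[1]}-L_n^{[2]},
    \qquad
    M_n:=\tfrac12\bigl(L_n^{[1]}+L_n^{[2]}\bigr)-\tilde L_n,
    \qquad\text{so that}\quad
    Z_n=M_n+\tfrac12|D_n|.
  \]
  Every outcome will be drawn from $P$ or from a climb.
  The conditional probability of $\Delta_n\ne0$ is then bounded away from $0$,
  as are the nonzero values of $\Delta_n$.
  Since $Z$ has bounded increments,
  the Borel--Cantelli lemma shows that (\ref{eq:1}) implies $Z_n\to\infty$ almost surely.
  So $U:=\{Z_n\to\infty\}$ has probability at least $v$ in each random scenario below.

  We construct rounds $r=1,2,\ldots$ that start at non-random times $0=n_1<n_2<\cdots$.
  Let $\cG_r$ be the past at time $n_r$.
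  In round $r$, ruin will mean that $Z_n\le0$ for some $n\ge n_r$.

  Consider the following continuation $Q_r$ from time $n_r$,
  where $R>Bn_r+\beta$.
  Outcomes are drawn from $P$ until $|D_n|\ge R$.
  Then an endless climb begins, with $S=|D|$;
  if $D<0$, the roles of $\gamma'$ and $\gamma''$ are exchanged.
  Until a slip, we may take Sceptic's capital $x$ to be $Z$.

  Suppose $Z_{n_r}>0$, and let $\tau$ be the first time of ruin or of $|D_n|\ge R$.
  It is a.s.\ finite.
  Up to time $\tau$ the process $M$ is a supermartingale bounded below.
  Also $M_{n_r}\le Bn_r$, $|D_\tau|\le R+B$, and $Z_\tau+B\ge0$.
  Hence $\Exp(Z_\tau+B\mid\cG_r)\le Bn_r+(R+B)/2+B$.
  Parts (a) and (c) of Lemma~\ref{lem:climb} now give
  \[
    Q_r(U\text{ and no ruin}\mid\cG_r)
    \le\frac{Bn_r+(R+B)/2+B+\beta}{R}
    \le\frac12+\frac1r,
  \]
  provided we choose $R$ large enough.
  The bound is trivial when $Z_{n_r}\le0$.

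  Choose $n_{r+1}>n_r$ so that, under $Q_r$, the probability that ruin occurs,
  but only after time $n_{r+1}$, is at most $1/r$.
  Round $r$ consists in following $Q_r$ up to time $n_{r+1}$.
  Let $F_r$ be the event that $Z_n\le0$ for some $n\in[n_r,n_{r+1}]$,
  and let $h_r:=\Prob(F_r\mid\cG_r)$.
  Applying Sceptic's guarantee to the scenario
  that consists of $r-1$ rounds followed by the whole of $Q_r$, we obtain
  \begin{equation}\label{eq:v}
    v\le\Exp\min\left(1,\frac12+\frac1r+h_r\right)+\frac1r.
  \end{equation}

  Now consider the scenario that consists of all the rounds.
  On $U$ only finitely many $F_r$ occur, and so $h_r\to0$ a.s.\ on $U$.
  Letting $r\to\infty$ in (\ref{eq:v}) gives
  $v\le1-\Prob(U)/2\le1-v/2$, that is, $v\le2/3$.
\end{proof}

\subsection*{Level 3 and an observant Nature}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
  Keep the same Predictors.
  Part (a) follows by the argument that \cite{DV} uses for the bounded absolute-loss game.
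  If all outcomes are drawn from $P$,
  both $L_n^{[i]}-\tilde L_n$ are supermartingales with bounded increments.
  Almost surely neither tends to $+\infty$, and $\Delta_n\not\to0$.
  By Fubini's theorem, (\ref{eq:3}) has probability $0$ in some fixed scenario.

  For part (b), let $U$ be the event (\ref{eq:1}).
  It is unaffected by deleting finitely many initial steps.
  Conditioning the seed on a finite history of positive probability
  gives a randomized strategy for the rest of the play.
  By Proposition~\ref{prop:two}, there is a sequence of future outcomes,
  which we call a \emph{plan},
  under which $U$ has conditional probability at most $3/4$.

  Nature follows a plan and computes the conditional probability $q_n$,
  given Sceptic's moves so far, that $U$ would occur if she kept to it for ever.
  As soon as $q_n>7/8$, she adopts a new plan for the current history.
  Since $q_n$ is a martingale,
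  each plan is abandoned with conditional probability at most $6/7$.
  So almost surely some plan is never abandoned.
  There are only countably many plans,
  and under each of them $q_n\to1$ a.s.\ on $U$.
  Therefore $U$ has probability $0$.
\end{proof}

\section{Many Predictors}
\label{sec:many}

This section proves Proposition~\ref{prop:many}.
We nest the construction of Section~\ref{sec:two},
eliminating one Predictor at each depth.

In the abstention game $\ell(\omega,\gamma)=1-\omega\gamma$.
We use the gap with $P$ uniform, $\gamma'=0$, and $\gamma''=1$,
so that $\xi_\gamma(\omega)=\gamma\omega$, $\beta=1$, and $B=2$.
Give every Predictor and Sceptic an initial capital of $1$,
which changes by $\gamma\omega$ when he predicts $\gamma$ and the outcome is $\omega$.
Call these capitals $u^1,\dots,u^K$ and $x$.
Then
\begin{equation}\label{eq:capitals}
  L_n^{[i]}-\tilde L_n=x_n-u_n^i.
\end{equation}
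As before, ruin means $x\le0$.

We build scenarios from two operations on a group of Predictors with a common capital.
Predictors outside the group predict $0$.

\begin{description}
\item[Climb:]
  All members predict $1$, and the outcomes are drawn from a climb
  in which $S$ is their common capital.
  As $S$ is a positive integer, there is no slip,
  and every higher level is reached a.s.
\item[Tournament with floor $g\ge1$:]
  The group has $k\ge2$ members, each with capital $g+(k-1)m$, where $m\ge1$.
  As long as at least two members have less than $g+km$,
  the first two of them predict $1$ and $-1$, the others predict $0$,
  and the outcome is drawn from $P$.
  The deficits $g+km-u^i$ are nonnegative integers with sum $km$,
  and they perform a gambler's ruin.
  So no member's capital falls below $g$.
  Almost surely the tournament ends,
  with one member at $g$ and $k-1$ \emph{winners} at $g+km$.
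\end{description}

Suppose that the members of a group $T$ have a common capital $R$.
A continuation of the scenario is \emph{admissible for $(T,R)$}
if it consists of climbs and tournaments of subgroups of $T$, possibly interrupted,
its first floor is at least $2R$,
and each later floor is at least twice the previous one.

\begin{lemma}\label{lem:admissible}
  Let $\eta\in(0,1]$ and $\eta R\ge C$.
  If Sceptic's capital satisfies $x>0$ and $x+B\le\eta^2R$
  at the start of a continuation admissible for $(T,R)$,
  the conditional probability that there is no ruin and $x_n\to\infty$
  is at most $(2K+C)\eta$.
\end{lemma}

\begin{proof}
  Fix $i\in T$ and set $t:=\eta R$.
  Outside the tournaments of groups containing $i$,
  the process $1/u^i$ is a supermartingale.
  During the $p$th of these tournaments, $u^i\ge2^pR$.
  So $u^i$ falls below $t$ with probability at most
  $\sum_{p\ge0}t/(2^pR)=2\eta$.
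  If no member of $T$ falls below $t$, then (\ref{eq:edge}) holds at every step,
  and we can apply Lemma~\ref{lem:edge}.
\end{proof}

The harmonic numbers come from the next lemma.

\begin{lemma}\label{lem:harmonic}
  Let $1\le k<K$.
  Consider a random, a.s.\ finite beginning of a scenario, independent of the seed.
  Suppose that at its end a group $T$ of $k$ Predictors, possibly random,
  has a common non-random capital $R\ge1$.
  Let $\cG$ be the past at that moment.
  For every $\epsilon>0$ there are continuations $Q_1,\dots,Q_k$,
  independent of the seed and admissible for $(T,R)$, such that
  \begin{equation}\label{eq:harmonic}
    \Exp\left(\sum_{j=1}^k\frac{Q_j(x_n\to\infty\mid\cG)}{j}-1\right)^{\!+}\le\epsilon.
  \end{equation}
\end{lemma}

\begin{proof}
  We use induction on $k$.
  For $k=1$, take an endless climb.

  Let $k\ge2$ and $U:=\{x_n\to\infty\}$.
  The continuation $Q_k$ is an infinite sequence of rounds.
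  At the start of round $r$ the members of $T$ have a common non-random capital $R_r$,
  with $R_1:=R$.
  Let $\cG_r$ be the past at that moment, and set $\eta:=1/r$ and $g:=2R_r$.
  The round has five stages.
  Its non-random parameters $m$, $R'$, and $N$ will be chosen below, in this order.
  \begin{enumerate}
  \item[(i)] The group $T$ climbs to $g+(k-1)m$.
  \item[(ii)] It plays a tournament with floor $g$. Let $T'$ be the set of winners.
  \item[(iii)] The group $T'$ climbs to $R'>g+km$.
    Let $\cH$ be the past at the end of this stage.
  \item[(iv)] The inductive hypothesis, applied to the scenario so far with $\epsilon=\eta$,
    gives continuations $Q_{r,1},\dots,Q_{r,k-1}$ admissible for $(T',R')$.
    One of them is chosen uniformly at random and followed for $N$ steps.
  \item[(v)] The members of $T$ climb, one at a time, to $R_{r+1}:=R'+N+1$.
  \end{enumerate}
  All floors used in round $r$ are below $R_{r+1}$, and $R'>g$.
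  So $Q_k$ is admissible for $(T,R)$.
  So is the continuation that follows $Q_k$ to the end of stage (iii) of round $r$
  and then follows $Q_{r,j}$ for ever.
  We will take this as $Q_j$, $j<k$, for a large $r$.

  Below, $o(1)$ denotes random variables that tend to $0$ in $L^1$ as $r\to\infty$.
  Let $F_r$ be the event that $x\le0$ at some time during round $r$, including its start,
  and let $h_r:=\Prob(F_r\mid\cG_r)$.

  \emph{Choice of $m$ and $R'$.}
  Let $A_r$ be the event that there is no ruin in stages (i)--(iii)
  and that $x+B>\eta^2R'$ at the end of stage (iii).
  We arrange that
  \begin{equation}\label{eq:alive}
    \Prob(A_r\mid\cG_r)\le1-1/k+o(1).
  \end{equation}
  Let $x^*$ be Sceptic's capital at the start of the round.
  We may suppose $x^*>0$, since $A_r$ fails otherwise.
  Stop $x$ at ruin, where it equals $0$.
  In stage (i), $x-S$ has increments $(\tilde\gamma_n-1)\omega_n$ up to ruin,
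  and so it is a supermartingale bounded below.
  In stage (ii), the stopped $x$ is a nonnegative martingale.
  Its conditional expectation at the end of stage (ii)
  is therefore at most $x^*+g+(k-1)m$.
  If the climb of stage (iii) went on for ever,
  Lemma~\ref{lem:climb}(b) would give
  \[
    \Prob(Y_\infty>0\mid\cG_r)
    \le\min\left(1,\frac{x^*+B+g+(k-1)m}{g+km}\right),
  \]
  where we set $Y:=0$ after an earlier ruin in this round.
  As $m\to\infty$, the right-hand side tends to $1-1/k$.
  Choose $m$ so that its expected excess over $1-1/k$ is at most $\eta$.
  The time needed to reach $R'$ tends to infinity with $R'$.
  So we can choose $R'\ge C/\eta$ for which $\Prob(A_r\cap\{Y_\infty=0\})\le\eta$.
  This gives (\ref{eq:alive}).

  \emph{Choice of $N$.}
  Choose $N$ so that, under each $Q_{r,j}$,
  the probability that ruin occurs, but not within the first $N$ steps, is at most $\eta$.
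  Set
  \[
    \sigma:=\sum_{j=1}^{k-1}\frac{Q_{r,j}(U\mid\cH)}{j}.
  \]
  By the inductive hypothesis, $\sigma\le1+o(1)$.
  We claim that also
  \begin{equation}\label{eq:sigma}
    \sigma\le\mathbf{1}_{A_r}+k\,\Prob(F_r\mid\cH)+o(1).
  \end{equation}
  On $A_r$ this follows from the previous bound.
  If there is a ruin in stages (i)--(iii), then $\Prob(F_r\mid\cH)=1$ and $\sigma\le k-1$.
  In the remaining case Lemma~\ref{lem:admissible} gives
  \[
    Q_{r,j}(U\mid\cH)\le(2K+C)\eta+Q_{r,j}(\text{ruin within $N$ steps}\mid\cH)+o(1).
  \]
  The average of the middle term over $j$ is at most $\Prob(F_r\mid\cH)$,
  and (\ref{eq:sigma}) follows.
  Combining the two bounds on $\sigma$ with (\ref{eq:alive}), we obtain
  \begin{equation}\label{eq:combined}
    \Exp(\sigma\mid\cG_r)\le\min\left(1,\,1-\frac1k+kh_r\right)+o(1).
  \end{equation}

  \emph{Conclusion.}
  Under $Q_k$ we have $Q_k(U\mid\cG_r)\to\mathbf{1}_U$ a.s.
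  On $U$ only finitely many $F_r$ occur, and so $h_r\to0$ a.s.\ on $U$.
  Considering $U$ and its complement separately, we see that almost surely
  \[
    \limsup_{r\to\infty}
    \left(\frac{Q_k(U\mid\cG_r)}{k}+\min\left(1,\,1-\frac1k+kh_r\right)\right)\le1.
  \]
  By bounded convergence and (\ref{eq:combined}), for large $r$,
  \[
    \Exp\left(\frac{Q_k(U\mid\cG_r)}{k}+\Exp(\sigma\mid\cG_r)-1\right)^{\!+}\le\epsilon.
  \]
  Fix such an $r$ and define $Q_1,\dots,Q_{k-1}$ as above.
  All $k$ continuations coincide up to the start of round $r$,
  and $\Exp(\sigma\mid\cG_r)=\sum_{j<k}Q_j(U\mid\cG_r)/j$.
  Conditioning on $\cG$ and applying Jensen's inequality gives (\ref{eq:harmonic}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
  Carry out the inductive step of Lemma~\ref{lem:harmonic} once more,
  with $k=K$, the empty beginning, and $R=1$.
  We make one change, because all the Predictors would agree during stage (i).
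  In place of that stage we add $g+(K-1)m-R_r$ to all the capitals, including Sceptic's,
  without playing any steps.
  This preserves (\ref{eq:capitals}).
  It also preserves the bound $x^*+g+(K-1)m$,
  which is all that the estimates used about stage (i).
  We obtain random scenarios $Q_1,\dots,Q_K$ with
  \[
    \sum_{j=1}^K\frac{Q_j(x_n\to\infty)}{j}\le1+\epsilon.
  \]
  In each of them, every step belongs to a tournament or to a climb of a proper subgroup,
  so that $\Delta_n\ge1$.
  Hence (\ref{eq:1}) implies $Z_n\to\infty$.
  All the Predictors' capitals are positive,
  so $x_n\ge Z_n$ by (\ref{eq:capitals}).
  If Sceptic guarantees (\ref{eq:1}) with probability $v$,
  we therefore have $vH_K\le1+\epsilon$.
  As $\epsilon>0$ is arbitrary, $v\le1/H_K$.
\end{proof}

\begin{remark}
  Our results identify suprema;
  we have not shown that the $\epsilon$ in Proposition~\ref{prop:positive} can be removed.
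  For $K\ge3$ the tournaments use three different predictions,
  and we do not know the best probability in the game with two predictions
  described after Proposition~\ref{prop:two}.
\end{remark}

\end{document}
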